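# The Price of Polynomial Time in Misspecified Linear Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the misspecified linear contextual bandit (MLCB) problem, in which the expected rewards of $K$ arms are within $\varepsilon$ of a linear function of $d$ features. Let $\ell=\min\{d,\log 2K\}$. Regret $\tilde O(\sqrt{d\ell T}+\varepsilon\sqrt d\,T)$ is achievable without knowing $\varepsilon$, but the known algorithm inspects every arm. We determine the dependence on $\varepsilon$ that is achievable in polynomial time when the arms are too many to list. If their convex hull is described by a linear program, we obtain regret $\tilde O(\sqrt{d\ell T}+\varepsilon\sqrt d\,\ell^{1/4}T)$ with high probability, again without knowing $\varepsilon$. The second term is at most $\tilde O(\varepsilon d^{3/4}T)$, and the exponent $3/4$ is optimal under the randomized exponential time hypothesis. If only a linear optimization oracle is available, the optimal second term is $\tilde\Theta(\varepsilon\sqrt{d\ell}\,T)$. Both lower bounds hold for fixed arms, noiseless rewards, and known $\varepsilon$.

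## 1 INTRODUCTION

In the linear contextual bandit problem, a learner repeatedly chooses one of $K$ vectors in $\mathbb R^d$, called arms, and receives a reward whose mean is linear in that vector. The MLCB problem allows each mean to deviate from linearity by $\varepsilon$. The regret over $T$ rounds then contains a term proportional to $\varepsilon T$. We call its coefficient the *amplification*.

Takemura et al. (2021) achieved amplification $\tilde O(\sqrt d)$ with high probability and without knowledge of $\varepsilon$. They observed that SupLinUCB (Chu et al., 2011) has amplification $\tilde O(\sqrt{d\log K})$, and they modified it to remove the factor $\sqrt{\log K}$. This gain is largest when $K$ is exponential in $d$, as it can be when an arm is a path, a ranking, or a slate of items. In that case, however, their algorithm takes exponential time, because it searches all arms for a wide confidence interval. The general polynomial-time methods that we know of have amplification of order $d$.

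Our contribution is to show that optimal robustness and polynomial time are incompatible, and to find the best compromise. Table 1 summarizes the results. With a linear optimization oracle, the entire factor $\sqrt{\log K}$ returns. With an explicit linear program (LP), only its square root returns.

**Table 1: Amplification for the MLCB Problem** ($\ell=\min\{d,\log 2K\}$)

| Access to the arms | Upper bound (unknown $\varepsilon$) | Lower bound (known $\varepsilon$) |
|---|---|---|
| Full list | $\tilde O(\sqrt d)$ (Takemura et al., 2021) | $\tilde\Omega(\sqrt d)$ for $K\approx T$ (Lattimore et al., 2020) |
| LP, polynomial time | $\tilde O(\sqrt d\,\ell^{1/4})$ (**Theorem 1**) | $\tilde\Omega(d^{3/4})$ for $\ell=d$, conditional (**Theorem 2**) |
| Oracle, polynomially many calls | $\tilde O(\sqrt{d\ell})$ (**Theorem 1**) | $\tilde\Omega(\sqrt{d\ell})$ (**Theorem 3**) |

Thus, up to logarithmic factors, the largest error compatible with small average regret is $d^{-1/2}$, $d^{-3/4}$, or $d^{-1}$, depending on how the arms are given. The term $\sqrt{d\ell T}$ is the same in all three cases, so the price appears only under misspecification.

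## 2 RELATED WORK

Lattimore et al. (2020), building on Du et al. (2020), showed that amplification $\tilde\Omega(\sqrt d)$ is unavoidable. Foster et al. (2020) attained it in expectation for unknown $\varepsilon$, with running time linear in $K$. Our algorithm uses the stages of Auer (2002) and Chu et al. (2011), the analysis of surviving arms of Takemura et al. (2021), and the linear elimination rule of Vial et al. (2022).

Large arm sets are commonly handled with barycentric spanners (Awerbuch and Kleinberg, 2008; Zhu et al., 2022), which can multiply an error by $d$. For a fixed arm set and adversarial losses, van Erven et al. (2025) also obtain amplification of order $d$ in polynomial time. For the hypercube, $O(\sqrt d)$ is achievable efficiently (Chierichetti et al., 2015). Wagenmaker et al. (2021) control noise through the mean width of the arm set, as we do.

Finding the widest confidence interval is a norm maximization problem. With an oracle, the best approximation factor is about $\sqrt{d/\log d}$ (Brieden et al., 2001), and Theorem 3 uses the hidden-point argument behind such bounds. Intersections of symmetric slabs admit a logarithmic factor (Nemirovski et al., 1999). Our subroutine for general LPs uses the slack factorization of Yannakakis (1991). Hopkins and Tiegel (2026) obtain a similar square-root gain for $2\to q$ norms.

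Theorem 2 borrows Blom's (1984) key distribution scheme, linear hashing of vector-valued witnesses as in Lin (2021), the conditioning argument of Göös et al. (2016), and Maurey's sampling method.

## 3 PROBLEM SETTING

In round $t\in[T]$, the learner chooses $x_t$ from a set $\mathcal A_t\subset\mathbb R^d$ of at most $K$ arms and observes a reward $r_t$. We assume $K,T\ge2$. The learner knows $T$ and $\ell$. Since $K$ is only an upper bound, $\ell=d$ is always valid.

**Assumption 1** (independent bounded rewards). The sets $\mathcal A_t$ are fixed in advance. Given the past and $x_t$, the reward $r_t\in[-1,1]$ has a law that depends only on $(t,x_t)$. Its mean is $\mu_t(x_t)$.

**Assumption 2** (misspecified linear model). All arms have Euclidean norm at most 1. There is $\theta$ with $\|\theta\|\le1$ such that $|\mu_t(x)-\theta^\top x|\le\varepsilon$ for all $t$ and $x\in\mathcal A_t$.

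The regret is $R(T)=\sum_t(\max_{x\in\mathcal A_t}\mu_t(x)-\mu_t(x_t))$. Let $P_t$ be the convex hull of $\mathcal A_t$. We consider two ways of presenting it.

- **LP access.** The learner receives rational $A,B,b$ with $P_t=\{By:Ay\le b\}$, where $A$ has at most $m$ rows. This covers paths in acyclic graphs, rankings, spanning trees, and slates, when features add over the selected elements.
- **Oracle access.** The learner may ask for an arm maximizing $u^\top x$, for any $u$. It knows a bound on the encoding length of the arms.

Polynomial time means polynomial in $T$, the encoding length of the input, and $\log(1/\delta)$, where $\delta\in(0,1/2)$ is the failure probability. The notation $\tilde O$ hides polylogarithmic factors in $d,m,T,1/\delta$, but not in $K$. The letter $C$ denotes absolute constants.

We use three known facts.

**Fact 1** (Grötschel et al., 1988, Theorems 6.4.9 and 6.5.11). Under either access, the following take polynomial time: finding a vertex that maximizes a linear function over the intersection of $P_t$ with given halfspaces, and writing a rational point of $P_t$ as a convex combination of its vertices.

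**Fact 2** (Kahane–Khintchine inequality; de la Peña and Giné, 1999). If $f$ is a seminorm and $\sigma$ is uniform on $\{\pm1\}^n$, then $(\mathbb Ef(\sigma)^p)^{1/p}\le\sqrt p\,(\mathbb Ef(\sigma)^2)^{1/2}$ for $p\ge2$.

**Fact 3** (Abbasi-Yadkori et al., 2011, Lemma 11). If $\|z_i\|\le1$, $V_i=I+\sum_{j<i}z_jz_j^\top$, and $n\le T$, then $\sum_{i\le n}z_i^\top V_i^{-1}z_i\le\gamma:=2d\log(1+T)$.

## 4 PROPOSED ALGORITHM

Algorithm 1 looks for a point of a polytope $P$ with large $\|Wx\|$. It first optimizes in random directions. It then builds one new direction per inequality from the *dual* solutions, and optimizes in those directions too.

**Algorithm 1** FarPoint$(P,W,\delta')$

*Input:* $P=\{By:Ay\le b\}$ with $m$ inequalities, and an injective $n\times d$ matrix $W$.

1. Draw $\lceil Cn^4m\log(2/\delta')\rceil$ independent uniform vectors from $\{\pm1\}^n$. Let $G$ be the multiset of these vectors and their negatives.
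2. For each $g\in G$, compute $h(g)=\max_{x\in P}g^\top Wx$ and a vertex of $P$ attaining it.
3. For each $g\in G$, compute $\lambda(g)\ge0$ with $A^\top\lambda(g)=B^\top W^\top g$ and $b^\top\lambda(g)=h(g)$.
4. Let $u_0=\sum_gh(g)g$ and $u_i=-\sum_g\lambda_i(g)g$ for $i\in[m]$. For each $i\ge0$, maximize $u_i^\top Wx$ over $P$.
5. Among all points found, return a point $z$ with the largest $\|Wz\|$.

Under oracle access, we put $m=1$ in line 1 and skip lines 3 and 4.

Algorithm 2 works with points of $P_t$. To *play* a point $z$, it writes $z$ as a convex combination of vertices, which are arms, and draws $x_t$ with those weights. Each elimination adds one inequality, so FarPoint remains applicable. Let

$$S=\lceil\tfrac12\log_2T\rceil,\qquad\delta'=\delta/(3ST),\qquad\alpha=\lceil C\sqrt{S\ell\log(1/\delta')}\rceil .$$

**Algorithm 2** Proposed algorithm

Start with $\Psi_s=\emptyset$ for all $s\in[S]$. In round $t$, put $P_{t,1}=P_t$ and do the following for $s=1,\dots,S$.

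1. Let $V=I+\sum_{\tau\in\Psi_s}z_\tau z_\tau^\top$. Let $W$ consist of the rows $z_\tau^\top V^{-1}$ for $\tau\in\Psi_s$, followed by the rows of $V^{-1}$.
2. Let $z=\text{FarPoint}(P_{t,s},W,\delta')$.
3. If $\|Wz\|>2^{-s}$, play $z_t=z$, add $t$ to $\Psi_s$, and end the round.
4. Otherwise, let $\hat\theta$ be $V^{-1}\sum_{\tau\in\Psi_s}r_\tau z_\tau$, with coordinates rounded to multiples of $2^{-s}/d$.
5. Let $v$ be $\max_{x\in P_{t,s}}\hat\theta^\top x-2\alpha2^{-s}$, rounded down to a multiple of $2^{-s}$. Put $P_{t,s+1}=\{x\in P_{t,s}:\hat\theta^\top x\ge v\}$.

If the round has not ended after stage $S$, play any vertex $z_t$ of $P_{t,S+1}$.

Note that $W^\top W=V^{-1}$, so $\|Wx\|$ is the usual confidence width. The rounding keeps the added inequalities of polynomial length. By Fact 1, the algorithm runs in polynomial time. It never uses $\varepsilon$.

## 5 REGRET ANALYSIS

**Theorem 1.** With probability at least $1-\delta$, Algorithm 2 satisfies

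$$R(T)=\begin{cases}\tilde O\big(\sqrt{d\ell T}+\varepsilon\sqrt d\,\ell^{1/4}\,T\big)&\text{under LP access,}\\[2pt]\tilde O\big(\sqrt{d\ell T}+\varepsilon\sqrt{d\ell}\,T\big)&\text{under oracle access.}\end{cases}$$

The proof uses two measures of the size of a polytope. For given $P$ and $W$, define

$$f(g)=\max_{x\in P}|g^\top Wx|,\qquad w=(\mathbb Ef(\sigma)^2)^{1/2},\qquad\rho=\max_{x\in P}\|Wx\|.$$

The error caused by noise is governed by $w$, and the error caused by misspecification is governed by $\rho$. Lemma 1 bounds both by the length of the point that FarPoint returns. Lemma 2 turns this into a confidence bound, and Lemma 3 bounds the regret of one round.

### 5.1 Bounds of $w$ and $\rho$

**Lemma 1.** Let $P$ have at most $K'$ vertices, and let $\ell'=\min\{d,\log2K'\}$. Let $\hat\rho=\|Wz\|$ for the output $z$ of FarPoint. Then $\rho\le w$. Moreover, with probability at least $1-\delta'$,

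$$w\le C\sqrt{\ell'}\,\hat\rho,\qquad\text{and, under LP access,}\qquad\rho^2\le C\sqrt{\log2m}\;\hat\rho\,w .$$

*Proof.* Assume $\rho>0$, and fix $x^\circ\in P$ with $\|Wx^\circ\|=\rho$. Then $w^2\ge\mathbb E(\sigma^\top Wx^\circ)^2=\rho^2$. Also, $f^2\le n\rho^2$ on sign vectors.

For $a>0$, let $f_a(g)$ be the maximum of $|g^\top Wx|$ over the vertices with $\|Wx\|\le a$, or zero if there are none. These vectors $Wx$ lie in a $d$-dimensional subspace, so $\mathbb Ef_a^2\le a^2d$. The sub-Gaussian maximal inequality gives $\mathbb Ef_a^2\le Ca^2\log2K'$. Hence $\mathbb Ef_a^2\le C_1a^2\ell'$ for an absolute constant $C_1$.

Choose $a$ with $C_1a^2\ell'=w^2/2$. Then $\mathbb E(f^2-f_a^2)\ge w^2/2$, so $\Pr(f>f_a)\ge1/(2n)$. With probability at least $1-\delta'/2$, some sample $g$ has $f(g)>f_a(g)$. The vertex found for $g$ or for $-g$ attains $f(g)$, so $\hat\rho>a$. This is the first bound.

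For the second bound, let $\hat{\mathbb E}$ denote the average over $G$. With probability at least $1-\delta'/2$,

$$\hat{\mathbb E}(g^\top Wx^\circ)^2\ge\frac{\rho^2}2,\qquad\hat{\mathbb E}f^2\le2w^2,\qquad\sup_{\|e_0\|,\dots,\|e_m\|\le1}\hat{\mathbb E}\max_i(g^\top e_i)^2\le C\log2m.\tag{1}$$

The first two statements follow from Hoeffding's inequality. In the third, for fixed $e_i$, the variable lies in $[0,n]$ and has mean $O(\log2m)$. We apply Hoeffding's inequality with deviation 1 and take a union bound over the at most $(3\sqrt n)^{n(m+1)}$ tuples from a $1/\sqrt n$-net. Passing to the net changes each $g^\top e_i$ by at most 1.

Write $x^\circ=By$ with $Ay\le b$. Put $c_0(g)=h(g)$ and $c_i(g)=-\lambda_i(g)(b-Ay)_i\le0$ for $i\in[m]$. By line 3,

$$\sum_{i=0}^mc_i(g)=g^\top Wx^\circ,\qquad\sum_{i=0}^m|c_i(g)|=|h(g)|+h(g)-g^\top Wx^\circ\le3f(g).$$

The vector $v_i=\hat{\mathbb E}[c_i(g)g]$ is a nonnegative multiple of $u_i$. Line 4 therefore gives $v_i^\top Wx^\circ\le\hat\rho\|v_i\|$. Let $e_i=v_i/\|v_i\|$, or $e_i=0$ if $v_i=0$. Then

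$$\frac{\rho^2}2\le\sum_iv_i^\top Wx^\circ\le\hat\rho\sum_i\|v_i\|=\hat\rho\;\hat{\mathbb E}\sum_ic_i(g)\,g^\top e_i\le3\hat\rho\;\hat{\mathbb E}\Big[f(g)\max_i|g^\top e_i|\Big].$$

The Cauchy–Schwarz inequality and (1) finish the proof. □

To apply Lemma 1 to $P_{t,s}$, we count its vertices. Each lies in the relative interior of a face of $P_t$, and is the only point in the affine hull of that face at which its tight added inequalities are equalities. The face thus has dimension at most $s-1$, and its affine hull is spanned by at most $s$ arms. Hence $K'\le2^{s-1}K^s$ and $\ell'\le S\ell$.

Consequently, with probability at least $1-\delta/3$, whenever line 4 of Algorithm 2 is reached,

$$\rho\le w\le C\sqrt{S\ell}\,2^{-s}\qquad\text{and}\qquad\rho\le\kappa2^{-s}.\tag{2}$$

Here $\kappa=C(S\ell\log(2m+2S))^{1/4}$ under LP access, and $\kappa=C\sqrt{S\ell}$ under oracle access.

### 5.2 Bound of the Estimation Error

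Fact 3 and the test in line 3 imply that, at all times,

$$|\Psi_s|\le4^s\gamma.\tag{3}$$

**Lemma 2.** Let $\zeta=\varepsilon\kappa\sqrt\gamma$. With probability at least $1-2\delta/3$, whenever line 4 is reached,

$$|(\hat\theta-\theta)^\top x|\le\alpha2^{-s}+\zeta\qquad\text{for all }x\in P_{t,s}.$$

*Proof.* Draw independent seeds $U_{t,s}$ in advance. When $z_t$ is played in stage $s$, generate the arm and its reward from $U_{t,s}$. By Assumption 1, this does not change the law of the process.

Fix $t$ and $s$. Condition on all coins of FarPoint and on all seeds of stages below $s$. By induction over rounds, these determine whether round $t$ reaches stage $s$, as well as $P_{t,s}$, $\Psi_s$, and the points $z_\tau$ for $\tau\in\Psi_s$. For these $\tau$ we have $r_\tau=\theta^\top z_\tau+e_\tau+\eta_\tau$, where $|e_\tau|\le\varepsilon$ and the $\eta_\tau\in[-2,2]$ are independent and centered.

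Before rounding, the error at $x$ equals $(\eta+e,-\theta)^\top Wx$. With $\eta'=(\eta/2,0)$, we obtain

$$|(\hat\theta-\theta)^\top x|\le2f(\eta')+\big(\varepsilon\sqrt{|\Psi_s|}+1\big)\rho+2^{-s}.$$

Round each coordinate of $\eta'$ to $\pm1$, independently and without bias. The result is a uniform sign vector $\sigma$ with $\mathbb E[\sigma\mid\eta']=\eta'$. Jensen's inequality and Fact 2 give $\mathbb Ef(\eta')^p\le(\sqrt p\,w)^p$. Taking $p=\log(1/\delta')$, we get $f(\eta')\le3\sqrt p\,w$ with probability at least $1-\delta'$. A union bound over $t$ and $s$, together with (2) and (3), proves the claim. □

### 5.3 Bound of $R(T)$

**Lemma 3.** On the event of Lemma 2, every set $P_{t,s}$ that the algorithm constructs satisfies

$$\max_{x'\in P_t}\theta^\top x'-\theta^\top x\le10\alpha2^{-s}+2(s-1)\zeta\qquad\text{for all }x\in P_{t,s}.$$

*Proof.* The case $s=1$ is trivial. Let $x_s^*$ maximize $\theta^\top x$ over $P_{t,s}$, and let $\hat x$ maximize $\hat\theta^\top x$ over the same set. The point $\hat x$ survives stage $s$. If $x_s^*$ does not, then $\hat\theta^\top(\hat x-x_s^*)>2\alpha2^{-s}$, so $\theta^\top\hat x\ge\theta^\top x_s^*-2\zeta$. In either case,

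$$\theta^\top x_{s+1}^*\ge\theta^\top x_s^*-2\zeta.$$

Every $x\in P_{t,s+1}$ also has $\hat\theta^\top(x_s^*-x)\le3\alpha2^{-s}$, and hence $\theta^\top(x_s^*-x)\le5\alpha2^{-s}+2\zeta$. Adding the losses of the first $s-1$ stages gives the claim for $s+1$. □

*Proof of Theorem 1.* Replacing $\mu_t$ by the linear function changes the regret by at most $2\varepsilon T$. By Azuma's inequality, replacing $x_t$ by $z_t$ changes it by $O(\sqrt{T\log(1/\delta)})$ with probability at least $1-\delta/3$. By (3), $2^{-s}|\Psi_s|\le\sqrt{\gamma|\Psi_s|}$. Lemma 3 therefore bounds the remaining sum by

$$\sum_{s=1}^S10\alpha2^{-s}|\Psi_s|+5\alpha2^{-S}T+2S\zeta T\le10\alpha\sqrt{\gamma ST}+5\alpha\sqrt T+2S\zeta T.$$

Substituting $\alpha$, $\gamma$, and $\zeta$ proves the theorem. □

## 6 LOWER BOUNDS

The randomized exponential time hypothesis (rETH; Dell et al., 2014) states that, for some $\eta_0>0$, no bounded-error algorithm decides 3SAT on $N$ variables in time $O(2^{\eta_0N})$. We write $\langle P\rangle$ for the encoding length of the LP describing $P$.

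**Theorem 2.** Assume rETH. For every polynomial-time learner with LP access and every integer $a\ge1$, there is $c>0$ such that the bound

$$\mathbb E[R(T)]\le\langle P\rangle^a\,T^{1-1/a}+c\,\frac{d^{3/4}}{\log^2d}\,\varepsilon T\tag{4}$$

fails on instances of arbitrarily large dimension. These instances have a fixed arm set, $\langle P\rangle\le d^{O(1)}$, and no noise. The learner may be told $\varepsilon$.

**Theorem 3.** Suppose that a learner with oracle access makes at most $n-T$ calls in $T$ rounds. Let $k$ be an integer with $2(1+\log k)\log(8n)\le k\le d$. There is a noiseless instance with a fixed set of at most $(2d+1)^k$ arms and known

$$\varepsilon=2\log(8n)\sqrt{\frac{1+\log k}{dk}}$$

on which $\mathbb E[R(T)]\ge3T/4$.

For Theorem 2, we turn a formula $\varphi$ into a polytope of dimension $d\approx q^2$. Its good arms are sign vectors, on which the linear function has value of order $q^2$. Any point much longer than $\sqrt q$ certifies that $\varphi$ is satisfiable (Lemma 6). On any other fixed point, the linear function is $\tilde O(\sqrt q)$ with overwhelming probability (Lemma 7), and misspecification can erase it. The ratio is $q^{3/2}\approx d^{3/4}$.

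The main difficulty is that the LP lists all possible pieces of a good arm, and the learner can try each of them. We arrange that a correctly guessed piece has value zero, although the whole arm has a large value.

### 6.1 Construction of the Arm Set

**Parameters.** Fix a multiple $D$ of 4, and let $k=D(D+1)/4$. Asymptotic statements refer to $N\to\infty$ with $D$ fixed, where $N$ is the number of variables of $\varphi$. Let $q$ be the least power of 4 for which

$$\beta=(2k+1)(4k+3)\log_2q\quad\text{satisfies}\quad k\beta\ge N.$$

Then $\beta=N/k+O_D(1)$. Let $\mathbb F$ be the field with $q^{4k+3}$ elements, and let $\Sigma=\mathbb F^{2k+1}$. We identify $\Sigma$ with the strings of $\beta$ bits.

Let $\Omega$ be the set of symmetric $D\times D$ matrices with entries in $\Sigma$. Such a matrix has $2k$ independent positions. We call $k$ of them *witness positions* and read their first $N$ bits as an assignment. The other $k$ positions are *free*.

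**Symbols.** Draw $u_1,\dots,u_q\in\mathbb F^D$ independently and uniformly. For a node $j$ and an edge $e=\{i,j\}$ of the complete graph on $[q]$, define

$$M[j]=u_j^\top M\in\Sigma^D,\qquad M[e]=u_j^\top Mu_i\in\Sigma.$$

By symmetry, either of $M[i]$ and $M[j]$ determines $M[e]$. With probability $1-o(1)$, the following hold.

- **(G1)** For every matching with $2k$ edges, the map $M\mapsto(M[e])_e$ is a bijection. The same holds for symmetric matrices with entries in $\mathbb F$.
- **(G2)** For every matching with $k$ edges and fixed witness entries, the map from the free entries to $(M[e])_e$ is a bijection.
- **(G3)** Any $D$ of the vectors $u_j$ are linearly independent.

Indeed, these conditions say that at most $3q^{4k}$ determinants, each of degree at most $4k$, do not vanish. Each determinant is a nonzero polynomial, since distinct nodes can be given standard basis vectors independently. The Schwartz–Zippel lemma bounds the failure probability by $12kq^{-3}$.

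**Coordinates.** Each edge $e$ has one *shared* coordinate, with symbol $M[e]$. Each node $j$ has $q-1$ *private* coordinates, with symbol $M[j]$. Thus $d=3\binom q2$. Write $\pi_c(M)$ for the symbol of coordinate $c$. Draw independent uniformly random functions $\xi_c$ from symbols to $\{\pm1\}$, and put

$$x(M)_c=\xi_c(\pi_c(M)).$$

Let $\theta(M)$ be $x(M)$ with its shared coordinates negated. Then

$$\theta(M)^\top x(M)=q(q-1)-\tbinom q2=\tbinom q2.\tag{5}$$

The value $v=M[j]$ determines the private coordinates of $x(M)$ at $j$ and its shared coordinates on the edges at $j$. Denote these two vectors in $\{\pm1\}^{q-1}$ by $G_j(v)$ and $S_j(v)$.

**Lemma 4.** With probability $1-o(1)$, the following holds for every distribution $\nu$ on $\Omega$ and every set $E$ of coordinates. If $p_c$ is the largest probability of a value of $\pi_c$ under $\nu$, then

$$\sum_{c\in E}\big(\mathbb E_\nu\,x(M)_c\big)^2\le C\log d\,\Big(\log|\Omega|+\sum_{c\in E}p_c\Big).$$

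*Proof.* Fix $M_1,\dots,M_t\in\Omega$, and let $Z_c=t^{-1}\sum_ix(M_i)_c$. Let $v_c$ be the fraction of pairs $(i,i')\in[t]^2$ with $\pi_c(M_i)=\pi_c(M_{i'})$. Over the choice of $\xi$, the $Z_c$ are independent Rademacher sums with variances $v_c$. Hence $\mathbb E\exp(Z_c^2/(4v_c))\le\sqrt2$.

Apply Markov's inequality and a union bound over $t\le d$, all tuples, and all nonempty $E$. With probability $1-O(1/d)$, all of them satisfy

$$\sum_{c\in E}Z_c^2/v_c\le12|E|\log d+4t\log|\Omega|.\tag{6}$$

Now fix $\nu$ and $E$. Let $t_c$ be the largest power of two not exceeding $\min\{d,1/p_c\}$, and let $E_t=\{c\in E:t_c=t\}$. Draw $M_1,\dots,M_t$ independently from $\nu$. For $c\in E_t$, we have $\mathbb Ev_c\le1/t+p_c\le2/t$. By Cauchy–Schwarz,

$$(\mathbb E_\nu x(M)_c)^2=(\mathbb EZ_c)^2\le(2/t)\,\mathbb E[Z_c^2/v_c].$$

By (6), the set $E_t$ contributes at most $24|E_t|t^{-1}\log d+8\log|\Omega|$. Sum over the at most $1+\log_2d$ values of $t$, and use $1/t_c\le2(p_c+1/d)$. □

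**The linear program.** For $z\in\mathbb F$, define the linear hash $h_z:\Sigma\to\mathbb F$ by $h_z(s)=\sum_{i=0}^{2k}s_iz^i$. It acts entrywise on tuples and matrices. Two distinct tuples have equal hashes for at most $2k$ values of $z$.

The variables of the LP are the following probability distributions:

- $y_j$ on $\Sigma^D$ for each node $j$, and $y_e$ on $\Sigma$ for each edge $e$;
- $y_\chi$ for each clause $\chi$, on the satisfying contents of the at most three witness positions that hold its variables;
- $y_z$ on the symmetric $D\times D$ matrices over $\mathbb F$, for each $z\in\mathbb F$.

They define a point $x\in[-1,1]^d$. Its private coordinates at $j$ are $x^j=\mathbb E_{v\sim y_j}G_j(v)$, and its shared coordinates are $x_e=\mathbb E_{s\sim y_e}\xi_e(s)$. Let $x^{\partial j}=(x_e)_{e\ni j}$. We impose three families of linear constraints.

- **(C1)** For $e=\{i,j\}$ and $v\sim y_j$, the law of $vu_i$ is $y_e$. In particular, $x^{\partial j}=\mathbb E_{v\sim y_j}S_j(v)$.
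- **(C2)** Let $H\sim y_z$. The law of $H[e]$ is the image of $y_e$ under $h_z$. The law of $H$ on the positions of $\chi$ is the image of $y_\chi$ under $h_z$.
- **(C3)** For all $j$ and $v\in\Sigma^D$, we have $|G_j(v)^\top x^j-S_j(v)^\top x^{\partial j}|\le\beta\sqrt q$.

Let $P$ be the set of feasible points $x$. The numbers of variables and constraints are at most $2^{(D+1)\beta}$. Therefore $\langle P\rangle\le2^{3D\beta}=d^{O_D(1)}$, and the LP can be built in time $2^{O(D\beta)}$.

**Lemma 5.** With probability $1-o(1)$, we have $x(M)\in P$ for every $M$ whose assignment satisfies $\varphi$.

*Proof.* Take the point masses induced by $M$, with $y_z$ concentrated on $h_z(M)$. Constraints (C1) and (C2) hold by linearity. The expression in (C3) is zero for $v=M[j]$.

For $v\ne M[j]$, (G3) shows that $vu_i=M[j]u_i$ for fewer than $D$ indices $i$. The expression is then a sum of at most $2q$ independent signs and fewer than $D$ further terms of size one. It exceeds $\beta\sqrt q$ in absolute value with probability at most $2e^{-\beta^2/5}$. Take a union bound over the $q2^{2D\beta}$ triples $(j,v,M[j])$. □

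In Lemmas 6 and 7, we assume (G1)–(G3) and the event of Lemma 4.

### 6.2 Bound of the Norm

**Lemma 6.** If $\varphi$ is unsatisfiable, every $x\in P$ satisfies $\|x\|^2\le C_D\,q\log^2q$, where $C_D$ depends only on $D$.

*Proof.* Let $s_e$ be a most likely value under $y_e$, and let $p_e$ be its probability. We claim that

$$\sum_ep_e\le4kq+1.\tag{7}$$

Suppose not. Draw $z$ uniformly and then $H\sim y_z$. Let $\mathcal E=\{e:H[e]=h_z(s_e)\}$. By (C2), $\mathbb E|\mathcal E|\ge\sum_ep_e$. Since $|\mathcal E|\le q^2$, we have $|\mathcal E|>4kq$ with probability at least $q^{-2}$.

The endpoints of a maximal matching cover all edges, so such a set $\mathcal E$ contains a matching with $2k$ edges. There are at most $q^{4k}$ such matchings. Hence one fixed matching lies in $\mathcal E$ with probability at least $q^{-4k-2}$. By (G1), some $M^*\in\Omega$ has $M^*[e]=s_e$ on this matching, and

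$$\Pr\big(H=h_z(M^*)\big)\ge q^{-4k-2}.$$

The assignment of $M^*$ violates some clause $\chi$. Every tuple in the support of $y_\chi$ therefore differs from the corresponding entries of $M^*$. By (C2), the probability above is at most $2k/|\mathbb F|<q^{-4k-2}$. This contradiction proves (7).

Fix a node $j$. Since $u_j\ne0$, the map $M\mapsto M[j]$ is onto, so $y_j$ is the law of $M[j]$ under some distribution on $\Omega$. Apply Lemma 4 to this distribution and to the $2(q-1)$ coordinates at $j$. By (C1), the largest atom of $y_j$ is at most $p_e$ for every $e\ni j$. Thus

$$\|x^j\|^2+\|x^{\partial j}\|^2\le C\log d\,\Big(\log|\Omega|+2\sum_{e\ni j}p_e\Big).$$

Sum over $j$, and use (7) and $\log|\Omega|=O_D(\log q)$. □

Whether or not $\varphi$ is satisfiable, we call a point *short* if it obeys the bound of Lemma 6.

### 6.3 Bound of the Value of a Short Point

**Lemma 7.** There is $\Lambda=O_D(\sqrt q\log^2q)$, depending only on $D$ and $q$, with the following property. Fix the witness entries of $M$ and draw its free entries uniformly. Every short $x\in P$ then satisfies

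$$\Pr\big(|\theta(M)^\top x|>\Lambda\big)\le2^{1-N/2}.$$

*Proof.* Let $\mathcal B$ be the event $\theta(M)^\top x>\Lambda$, and suppose that $\Pr(\mathcal B)>2^{-k\beta/2}$. Consider a matching with $i$ edges, together with a prescribed value of $M[e]$ on each edge. Call it *heavy* if these values have probability at least $2^{-i\beta/2}$ given $\mathcal B$.

The empty matching is heavy. By (G2), no matching with $k$ edges is heavy. Add edges one at a time while the matching stays heavy. Let $J$ be the set of endpoints of the final matching, so that $|J|<2k$. Let $\nu$ be the law of $M$ given $\mathcal B$ and the prescribed values.

First consider the coordinates that do not touch $J$. Since the matching cannot be extended, every edge disjoint from $J$ has all atoms of $M[e]$ below $2^{-\beta/2}$ under $\nu$. The same holds for $M[j]$ when $j\notin J$, because $M[j]$ determines the symbol of such an edge. As $d2^{-\beta/2}\le1$, Lemma 4 shows that $\mathbb E_\nu\theta(M)$ has norm $O_D(\log q)$ on these coordinates. Since $x$ is short, they contribute $O_D(\sqrt q\log^2q)$ to $\mathbb E_\nu\theta(M)^\top x$.

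For every $M$, the remaining coordinates contribute

$$\sum_{j\in J}\Big(G_j(M[j])^\top x^j-S_j(M[j])^\top x^{\partial j}\Big)+\sum_{e\subseteq J}\xi_e(M[e])\,x_e.$$

By (C3), this is at most $2k\beta\sqrt q+4k^2$ in absolute value.

Let $\Lambda$ be the sum of the two bounds. Then $\mathbb E_\nu\theta(M)^\top x\le\Lambda$, although $\nu$ is supported on $\mathcal B$. This contradiction shows that $\Pr(\mathcal B)\le2^{-k\beta/2}\le2^{-N/2}$. The lower tail is handled in the same way. □

### 6.4 Proof of Theorem 2

Divide $P$ and $\theta(M)$ by $2q$, so that all norms are at most 1. The arms are the vertices of the scaled polytope. Let

$$\varepsilon=\Lambda/(4q^2)=O_D(d^{-3/4}\log^2d).$$

In the instance indexed by $M$, the reward of $x$ is $\theta^\top x$ if $|\theta^\top x|>\varepsilon$, and zero otherwise. Assumptions 1 and 2 hold. If the assignment of $M$ satisfies $\varphi$, then Lemma 5 and (5) show that the best reward is at least $1/9$.

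Put $T=(100\langle P\rangle^a)^a$, and consider the following test for 3SAT. Build $P$, and reject if it is empty. Otherwise run the learner for $T$ rounds, always returning reward zero. Accept if it plays an arm that, before scaling, is not short.

The test takes time $2^{c_0D\beta}$, where $c_0$ depends only on the learner and $a$. We have $D\beta\le4N/D+O_D(1)$. Choose $D$ so that $4c_0/D<\min\{\eta_0,1/4\}$. Then the time is $O(2^{\eta_0N})$, and $T=O(2^{N/4})$. Choose $c$ so that the right side of (4) is at most $T/50$.

Suppose that (4) holds on these instances for all large $d$. Condition on the construction succeeding, which has probability $1-o(1)$. If $\varphi$ is unsatisfiable, the test rejects by Lemma 6.

Now let $\varphi$ be satisfiable, and suppose that the test rejects with probability at least $1/4$. Independently of the test, draw $M$ with a fixed satisfying witness and uniform free entries. By Lemma 7, all $T$ played arms satisfy $|\theta^\top x|\le\varepsilon$ with probability at least

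$$1/4-T2^{1-N/2}\ge1/5.$$

On this event, the run on instance $M$ with the same coins is identical to the simulated run, and its regret is at least $T/9$. Some $M$ therefore has expected regret at least $T/45$, contrary to (4). Hence the test accepts with probability at least $3/4$. It decides 3SAT with bounded error in time $O(2^{\eta_0N})$, which contradicts rETH. □

### 6.5 Proof of Theorem 3

Let $\tau=\sqrt{2\log(8n)/d}$ and $L=\tau\sqrt{d(1+\log k)/k}$. Then $L\le1$ and $\varepsilon=L\tau$. Let $\mathcal A_0$ contain all vectors with $j$ nonzero entries, each equal to $\pm L/\sqrt j$, for $1\le j\le k$.

For $u\in\mathbb R^d$, let $u_j^*$ be its $j$-th largest absolute entry, and let $h(u)=\max_{x\in\mathcal A_0}u^\top x$. Then $h(u)\ge L\sqrt j\,u_j^*$ for $j\le k$. Hence

$$\frac kd\|u\|^2\le\sum_{j\le k}(u_j^*)^2\le\frac{1+\log k}{L^2}\,h(u)^2,$$

that is, $h(u)\ge\tau\|u\|$.

Draw $\theta$ uniformly from $\{\pm d^{-1/2}\}^d$. The arms are $\mathcal A_0\cup\{\theta\}$, and the oracle prefers $\mathcal A_0$ in ties. The arm $\theta$ has reward 1. An arm $x\in\mathcal A_0$ has reward $\theta^\top x$ if $|\theta^\top x|>\varepsilon$, and zero otherwise.

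Run the learner on $\mathcal A_0$ alone, with zero rewards. This produces at most $n$ queries and played arms, all independent of $\theta$. By Hoeffding's inequality, each such vector $u$ has $|\theta^\top u|>\tau\|u\|$ with probability at most $1/(4n)$. With probability at least $3/4$, none does. The real run is then identical to this run, and its regret is $T$. Averaging over $\theta$ proves the theorem. □

## 7 CONCLUSION

We gave a parameter-free polynomial-time algorithm for the MLCB problem with implicitly described arms. Its worst-case amplification is $\tilde O(d^{3/4})$ under LP access and $\tilde O(d)$ under oracle access. Both are optimal up to logarithmic factors, the first under rETH.

The LP lower bound is proved for $\ell=d$. It shows that the exponent $1/4$ in Theorem 1 cannot be reduced, but it does not establish tightness for every smaller $\ell$. It also uses auxiliary variables, so special families such as paths or slates may admit smaller amplification. We have not tried to reduce the degree of the polynomial running time.

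## References

Abbasi-Yadkori, Y., Pál, D., and Szepesvári, C. (2011). Improved algorithms for linear stochastic bandits. *NeurIPS*.

Auer, P. (2002). Using confidence bounds for exploitation-exploration trade-offs. *Journal of Machine Learning Research*, 3.

Awerbuch, B. and Kleinberg, R. (2008). Online linear optimization and adaptive routing. *Journal of Computer and System Sciences*, 74.

Blom, R. (1984). An optimal class of symmetric key generation systems. *EUROCRYPT*.

Brieden, A., Gritzmann, P., Kannan, R., Klee, V., Lovász, L., and Simonovits, M. (2001). Deterministic and randomized polynomial-time approximation of radii. *Mathematika*, 48.

Chierichetti, F., Das, A., Dasgupta, A., and Kumar, R. (2015). Approximate modularity. *FOCS*.

Chu, W., Li, L., Reyzin, L., and Schapire, R. (2011). Contextual bandits with linear payoff functions. *AISTATS*.

de la Peña, V. H. and Giné, E. (1999). *Decoupling: From Dependence to Independence*. Springer.

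Dell, H., Husfeldt, T., Marx, D., Taslaman, N., and Wahlén, M. (2014). Exponential time complexity of the permanent and the Tutte polynomial. *ACM Transactions on Algorithms*, 10.

Du, S. S., Kakade, S. M., Wang, R., and Yang, L. F. (2020). Is a good representation sufficient for sample efficient reinforcement learning? *ICLR*.

Foster, D. J., Gentile, C., Mohri, M., and Zimmert, J. (2020). Adapting to misspecification in contextual bandits. *NeurIPS*.

Göös, M., Lovett, S., Meka, R., Watson, T., and Zuckerman, D. (2016). Rectangles are nonnegative juntas. *SIAM Journal on Computing*, 45.

Grötschel, M., Lovász, L., and Schrijver, A. (1988). *Geometric Algorithms and Combinatorial Optimization*. Springer.

Hopkins, S. B. and Tiegel, S. (2026). Algorithms with polynomially-improved approximation factors for the $2\to q$ norm, and applications. Preprint.

Lattimore, T., Szepesvári, C., and Weisz, G. (2020). Learning with good feature representations in bandits and in RL with a generative model. *ICML*.

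Lin, B. (2021). Constant approximating $k$-clique is W[1]-hard. *STOC*.

Nemirovski, A., Roos, C., and Terlaky, T. (1999). On maximization of quadratic form over intersection of ellipsoids with common center. *Mathematical Programming*, 86.

Takemura, K., Ito, S., Hatano, D., Sumita, H., Fukunaga, T., Kakimura, N., and Kawarabayashi, K. (2021). A parameter-free algorithm for misspecified linear contextual bandits. *AISTATS*.

van Erven, T., Mayo, J., Olkhovskaya, J., and Wei, C.-Y. (2025). An improved algorithm for adversarial linear contextual bandits via reduction. *NeurIPS*.

Vial, D., Parulekar, A., Shakkottai, S., and Srikant, R. (2022). Improved algorithms for misspecified linear Markov decision processes. *AISTATS*.

Wagenmaker, A., Katz-Samuels, J., and Jamieson, K. (2021). Experimental design for regret minimization in linear bandits. *AISTATS*.

Yannakakis, M. (1991). Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences*, 43.

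Zhu, Y., Foster, D. J., Langford, J., and Mineiro, P. (2022). Contextual bandits with large action spaces: Made practical. *ICML*.
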